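# A Self-Adaptive Method for Nash–Cournot Networks with Concave Prices, and a Local Exponential Lower Bound for Extragradient-Like Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Extragradient-like methods for equilibrium problems are analysed under pseudomonotonicity and are commonly tested on Nash–Cournot markets. We study networks of such markets, with concave decreasing prices and convex production and transport costs, where pseudomonotonicity can fail. We introduce a decentralized, parameter-free method that converges on every such network with continuously differentiable prices. If each market has at most Δ firms and the price slopes have elasticity at most κ, the method needs O((1+Δ+κ) log(1/ε)) rounds of exact convex subproblems to reduce its residual by a factor ε. For polynomial prices of degree r one may take κ = (r−1)², whatever the coefficients. In contrast, on a network of eight markets, the extragradient and inertial Popov methods with sufficiently small steps fail from an open set of starting points. On larger networks, every extragradient-like method with bounded coefficients, however they are adapted, needs exp(c√κ) steps to halve its error from certain points near the equilibrium. The new method does so in O(κ^{3/2}) rounds.

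**Keywords:** equilibrium problem; Nash–Cournot network; self-adaptive step size; extragradient method; lower complexity bound

## 1. Introduction

Let $C$ be a closed convex set and let $f$ be a bifunction with $f(u,u)=0$. The equilibrium problem [1] is:

$$\text{find } u^*\in C \text{ such that } f(u^*,v)\ge0 \text{ for all } v\in C. \tag{1}$$

Write $\operatorname{prox}_\lambda(a,a')=\arg\min\{\lambda f(a,y)+\frac12\|y-a'\|^2:y\in C\}$. The extragradient method of Tran et al. [2] is

$$v_n=\operatorname{prox}_{\lambda_n}(u_n,u_n),\qquad u_{n+1}=\operatorname{prox}_{\mu_n}(v_n,u_n), \tag{2}$$

with equal constant steps. Kumam and Muangchoo [3] added inertia and an adaptive step rule to the Popov-type method of Lyashko and Semenov [4]. Their scheme has the form

$$\rho_n=u_n+\wp_n(u_n-u_{n-1}),\quad u_{n+1}=\operatorname{prox}_{\mu_n}(v_n,\rho_n),\quad v_{n+1}=\operatorname{prox}_{\lambda_{n+1}}(v_n,\rho_{n+1}). \tag{3}$$

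They assume that $f$ is pseudomonotone, that is, $f(u,v)\ge0$ implies $f(v,u)\le0$. Their main experiment is an electricity market with multi-unit firms and one affine price. We ask whether inertia and adaptive steps make such methods reliable when there are several markets with nonlinear prices, and what should be used if they do not.

A *Cournot network* consists of finitely many firms and markets. Firm $i$ sells $u_{ik}\ge0$ in each market $k$ of a set $K_i$. Market $k$ is served by $\Delta_k\ge1$ firms and receives the total $S_k(u)=\sum_iu_{ik}$. Put $\Delta=\max_k\Delta_k$. The loss of firm $i$ and the Nikaido–Isoda bifunction are

$$\ell_i(u)=\Gamma_i(u_i)-\sum_{k\in K_i}p_k(S_k(u))\,u_{ik},\qquad f(u,v)=\sum_i\big[\ell_i(v_i,u_{-i})-\ell_i(u)\big].$$

With $C=\prod_i\operatorname{dom}\Gamma_i$, the solutions of (1) are the Nash equilibria. Conditions (A1) and (A2) below are assumed throughout. Condition (A3) is used for rates.

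**(A1)** The price $p_k$ is concave, strictly decreasing and continuously differentiable on $[0,\bar X_k]$, where $\bar X_k>0$ bounds $S_k$ on $C$. We write $b_k=-p_k'$.

**(A2)** $\Gamma_i(x)$ is the least cost of a flow, in a finite directed graph belonging to firm $i$, that delivers $x_k$ from a source to each market $k\in K_i$. Each arc cost is convex and lower semicontinuous with compact domain, and $\emptyset\ne\operatorname{dom}\Gamma_i\subset\mathbb R_+^{K_i}$.

**(A3)** For some $\kappa\ge0$, each function $s^{-\kappa}b_k(s)$ is nonincreasing on $(0,\bar X_k]$. For twice differentiable prices this means $s|p_k''(s)|\le\kappa|p_k'(s)|$.

In (A2), the arcs leaving the source represent generating units. The other arcs model transport costs and capacities.

Our results are as follows.

- A parameter-free method converges on every Cournot network. Under (A3), its residual contracts by the factor $1-1/(1+\Delta+\kappa)$ from the default start (Theorem 1). The order in $\kappa$ is optimal among decentralized methods (Proposition 1).
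- On a network of eight markets, (2) and (3) with sufficiently small steps are trapped near a periodic orbit (Theorem 2).
- No bounded choice of inertia, anchoring or memory, with any proximal step sizes, avoids a local worst case of $\exp(c\sqrt\kappa)$ steps (Theorem 3).

Several algorithms for Cournot networks are known. Abolhassani et al. [5] treat nonlinear prices through monotonicity of the marginal profit operator, and their sufficient condition corresponds to $\kappa\le2$. Harks and Timmermans [6] give an exact polynomial algorithm for affine prices. For the related routing games on parallel links with convex latencies, the algorithms of Bhaskar and Lolakapuri [7] are exponential in the number of players or of links. Cournot games need not be monotone [8], and the polynomial algorithm of Anagnostides et al. [9] relies on the Minty condition, which our examples violate. We know of no earlier iteration bound that is polynomial in $\Delta$, the degree and $\log(1/\varepsilon)$ for all concave polynomial prices.

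Some of our tools are classical. For a single market, our subproblem is that of Murphy, Sherali and Soyster [10]. The $\ell^1$ analysis is in the spirit of stability under gross substitutes [11], and the uniqueness proof follows the idea of Orda, Rom and Shimkin [12]. Nonconvergent gradient dynamics are known for differentiated oligopolies [13] and for min-max problems [14]. Lower bounds through residual polynomials are treated in [15,16].

Section 2 collects the lemmas we need. Section 3 contains the algorithm and the three theorems. Section 4 treats polynomial prices and routing games, and Section 5 returns to the example of [3].

## 2. Preliminaries

For a vector $X$ with $0\le X_k\le\bar X_k$, call $u\in C$ a *reply* to $X$ if

$$u_i\in\arg\min_x\Big\{\Gamma_i(x)-\sum_{k\in K_i}p_k(X_k)x_k+\frac12\sum_{k\in K_i}b_k(X_k)x_k^2\Big\}\quad\text{for all } i. \tag{4}$$

Equivalently, the marginal revenues $m_{ik}=p_k(X_k)-b_k(X_k)u_{ik}$ satisfy $m_i\in\partial\Gamma_i(u_i)$. Since $b_k>0$ on $(0,\bar X_k]$, the reply is unique when $X>0$. Each $\ell_i$ is convex in $u_i$, so $u$ is an equilibrium if and only if it is a reply to $S(u)$.

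The first lemma is a form of the exchange property of network flows; see [17].

**Lemma 1.** *Let $m\in\partial\Gamma_i(x)$ and $m'\in\partial\Gamma_i(x')$. Then*

$$\sum_{k:\,m_k'>m_k}(x_k'-x_k)\ge0,\qquad\text{and hence}\qquad \sum_k\operatorname{sgn}(m_k'-m_k)(x_k'-x_k)\ge0. \tag{5}$$

**Proof.** Let $P=\{k:m_k'>m_k\}$ and suppose that the first sum is negative. Give the source the index $0$, with $m_0=m_0'=0$ and coordinate vector $e_0=0$.

Let $\varphi,\varphi'$ be optimal flows for $x,x'$. Decompose $\varphi'-\varphi$ into paths and cycles that follow its sign on every arc. Its net inflow into $P$ is negative, so some path $\chi$ runs from a market $k\in P$ to a market or source $l\notin P$.

For small $t>0$, convexity on each arc shows that $\varphi+t\chi$ and $\varphi'-t\chi$ together cost no more than $\varphi$ and $\varphi'$. Thus

$$\Gamma_i(x+t(e_l-e_k))+\Gamma_i(x'-t(e_l-e_k))\le\Gamma_i(x)+\Gamma_i(x').$$

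The subgradient inequalities give $m_l'-m_l\ge m_k'-m_k>0$, a contradiction. Exchanging the roles of $x$ and $x'$ and adding gives the second inequality. □

**Lemma 2.** *There is at most one equilibrium.*

**Proof.** Let $u,u'$ be equilibria with totals $X,X'$ and marginal revenues $m,m'$. If $X_k'\ge X_k$, then $u_{ik}'>u_{ik}$ implies $m_{ik}'<m_{ik}$. Therefore

$$\sum_i\operatorname{sgn}(m_{ik}'-m_{ik})(u_{ik}'-u_{ik})\le-|X_k'-X_k|.$$

By symmetry this holds in every market. Summing over $k$ and using (5) gives $X=X'$. Each term on the left then equals $-|u_{ik}'-u_{ik}|$, and (5) gives $u=u'$. □

For $0<\delta\le\frac12$, define the slit annulus

$$\Sigma_\delta=\{\nu\in\mathbb C:\ 8\le|\nu|\le16,\ |\arg\nu|\le\pi-\delta\}.$$

Let $\mathcal Q_N$ be the set of real polynomials $q$ of degree at most $N$ with $q(0)=1$.

**Lemma 3.** *If $1\le N\le e^{1/(4\delta)}/60$, there are $\nu_0,\dots,\nu_N\in\Sigma_\delta$ and weights $\pi_j\ge0$ of sum one such that $\sum_j\pi_j|q(\nu_j)|^2\ge0.81$ for all $q\in\mathcal Q_N$.*

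**Proof.** Suppose that $\deg q\le N$ and $|q|\le1$ on $\Sigma_\delta$. This set contains the disc $|\nu-12|\le4$. The maximum principle for $q(\nu)/(\nu-12)^N$ outside that disc gives $|q|\le7^N$ for $|\nu|\le16$.

Parametrize the slit by $\nu=-8\sqrt2\,e^{x+\mathrm iy}$, where $|x|\le x_0=\frac12\log2$ and $|y|\le\delta$. On the boundary of this rectangle, and hence inside it, the subharmonic function $\log|q|$ is at most the harmonic function

$$\sqrt2\,N\log7\cdot\cos\frac{\pi y}{4\delta}\cdot\frac{\cosh(\pi x/4\delta)}{\cosh(\pi x_0/4\delta)}.$$

At $x=0$ this is at most $6Ne^{-1/(4\delta)}\le0.1$. So $|q|\le e^{0.1}$ on the whole circle $|\nu|=8\sqrt2$, and $|q(0)|\le e^{0.1}$. By scaling, $\max_{\Sigma_\delta}|q|>0.9$ for every $q\in\mathcal Q_N$.

The closed convex sets $\{q\in\mathcal Q_N:|q(\nu)|\le0.9\}$, $\nu\in\Sigma_\delta$, therefore have empty intersection. Any $N+1$ of them with distinct $\nu$ have compact intersection. By Helly's theorem, some $N+1$ of them have empty intersection. For the corresponding points, the convex inequalities $|q(\nu_j)|^2<0.81$ have no common solution. The convex theorem of the alternative [18, Section 21] gives the weights. □

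**Lemma 4** (Hopf bifurcation [19, Chapters 3 and 5]). *Let $\dot w=G_D(w)$ be a smooth family with $G_D(0)=0$. Suppose that, at $D=D_*$, a simple pair of nonzero eigenvalues of $G_D'(0)$ crosses the imaginary axis transversally, and that all other eigenvalues have negative real part. Let $\psi,\psi^*$ be right and left eigenvectors for one critical eigenvalue, with $\psi^*\psi=1$.*

*Up to a positive factor determined by the linear part, the first Lyapunov coefficient equals $\operatorname{Re}\psi^*G_{D_*}'''(0)(\psi,\psi,\bar\psi)$ plus a number depending only on the first two derivatives. If it is negative, then for $D$ near $D_*$ on the unstable side there is an asymptotically stable periodic orbit, which shrinks to $0$ as $D\to D_*$.*

## 3. Main Results

In the following method each market announces a total and the firms reply. Each market then corrects its announcement by solving one scalar equation.

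---

**Algorithm 1** (Self-adaptive method of announced totals).

**Step 1:** Choose $X^0$ with $0<X_k^0\le\bar X_k$. The default is $X^0=\bar X$.

**Step 2:** Compute the reply $u^n$ to $X^n$ from (4). Put $T^n=S(u^n)$ and $g_n=\|X^n-T^n\|_1$.

**Step 3:** In each market, let $X_k^{n+1}$ be the solution $s$ of

$$s\,b_k(s)-\Delta_kp_k(s)=T_k^n\,b_k(X_k^n)-\Delta_kp_k(X_k^n). \tag{6}$$

Set $n:=n+1$ and return to Step 2.

---

**Remark 1.** The left side of (6) is strictly increasing in $s$. The left side minus the right side has the sign of $X_k^n-T_k^n$ at $s=X_k^n$, and the opposite sign at $s=T_k^n$. Hence the solution is unique and has the form $X_k^n+\theta_k^n(T_k^n-X_k^n)$ with a step size $\theta_k^n\in(0,1)$. In particular, it is positive.

**Lemma 5.** *Let $u,u'$ be the replies to $X,X'>0$, and put*

$$\hat u_{ik}=\frac{b_k(X_k)u_{ik}+p_k(X_k')-p_k(X_k)}{b_k(X_k')}. \tag{7}$$

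*Then $\hat u_{ik}-u_{ik}$ has the sign of $X_k-X_k'$, and $\|u'-\hat u\|_1\le\|u-\hat u\|_1$. If $X'\le X$, then $u'\le\hat u$.*

**Proof.** The sign claim follows from (A1) and $u\ge0$. By (7), the marginal revenues satisfy $m_{ik}'-m_{ik}=b_k(X_k')(\hat u_{ik}-u_{ik}')$. Let $\epsilon_{ik}$ be the sign of this number. By (5),

$$\|\hat u-u\|_1\ge\sum_{i,k}\epsilon_{ik}(\hat u_{ik}-u_{ik}')+\sum_{i,k}\epsilon_{ik}(u_{ik}'-u_{ik})\ge\|\hat u-u'\|_1.$$

Now let $X'\le X$, fix $i$, and put $Q=\{k:u_{ik}'>\hat u_{ik}\}=\{k:m_{ik}>m_{ik}'\}$. Lemma 1 gives $\sum_{k\in Q}(u_{ik}-u_{ik}')\ge0$. But $u_{ik}'>\hat u_{ik}\ge u_{ik}$ on $Q$, so $Q$ is empty. □

**Theorem 1.** *Under (A1) and (A2) there is a unique equilibrium $u^*$, and Algorithm 1 has the following properties.*

*(i) From the default start, $T^n\le X^n$ for all $n$, and $u^n\to u^*$. If $p_k'(0)<0$ for every $k$, then $u^n\to u^*$ from every start.*

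*(ii) Assume (A3) and put $\Theta=1+\Delta+\kappa$. If $T^n\le\vartheta X^n$ for all $n$ and some $\vartheta\ge1$, then*

$$g_{n+1}\le\Big(1-\frac1{\vartheta\Theta}\Big)g_n,\qquad\|u^n-u^*\|_1\le2\vartheta\Theta\,g_n. \tag{8}$$

*In particular, (8) holds from the default start with $\vartheta=1$ and $g_0\le\|\bar X\|_1$.*

**Proof.** Apply Lemma 5 to $X^n$ and $X^{n+1}$. Equation (6) says precisely that $S(\hat u)=X^{n+1}$. Within each market the numbers $\hat u_{ik}-u_{ik}^n$ have a common sign. Together with Remark 1, this gives

$$\|\hat u-u^n\|_1=\|X^{n+1}-T^n\|_1=g_n-\|X^{n+1}-X^n\|_1.$$

Since $g_{n+1}\le\|\hat u-u^{n+1}\|_1$, Lemma 5 yields

$$g_{n+1}\le g_n-\|X^{n+1}-X^n\|_1,\qquad\|u^{n+1}-u^n\|_1\le2g_n. \tag{9}$$

(i) If $T^n\le X^n$, then $X^{n+1}\le X^n$. Hence $u^{n+1}\le\hat u$ and $T^{n+1}\le X^{n+1}$. The default start satisfies $T^0\le X^0$, so the first claim follows by induction.

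By (9), $X^n$ converges to some $X^\infty$ from any start. If $b_k(X_k^\infty)>0$, then (6) gives $T_k^n\to X_k^\infty$. Otherwise $X_k^\infty=0$ and $p_k'(0)=0$. In that case we are considering the default start, so $0\le T_k^n\le X_k^n\to0$.

The set $C$ is compact and the graphs of $\partial\Gamma_i$ are closed. Thus $(u^n)$ has cluster points, and each is a reply to its own totals. Lemma 2 now gives uniqueness and convergence.

(ii) Fix a market, drop its index, and put $\Phi(s)=sb(s)-\Delta_kp(s)$. For $0<s\le t$, condition (A3) and Bernoulli's inequality give

$$tb(t)-sb(s)\le tb(t)\big(1-(s/t)^{1+\kappa}\big)\le(1+\kappa)b(t)(t-s).$$

Also $p(s)-p(t)\le b(t)(t-s)$. Therefore

$$\Phi(t)-\Phi(s)\le\Theta\,b(t)(t-s). \tag{10}$$

Write $X,T,X'$ for $X_k^n,T_k^n,X_k^{n+1}$. Equation (6) reads $\Phi(X')-\Phi(X)=b(X)(T-X)$.

If $T\le X$, then (10) gives $X-X'\ge(X-T)/\Theta$. If $T>X$, then (6) gives $X'b(X')\le Tb(X)$, so $b(X')\le\vartheta b(X)$. Now (10) gives $X'-X\ge(T-X)/(\vartheta\Theta)$.

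Substitution in (9) proves the first inequality of (8). By the second inequality of (9), $u^n$ then converges to a point within distance $2\vartheta\Theta g_n$ of $u^n$. That point is an equilibrium because $g_n\to0$. □

All our examples use one building block. Fix an integer $H\ge100$ and put $R=3H$. A *firm of stiffness* $d\in[2,60]$ chooses a number $w\in[-\frac1{12},\frac1{12}]$. It sells $H-d-1-w$ in its *home* market and $1+w$ in its *away* market, at cost

$$(H-d-2)w+\tfrac12(d-2)w^2.$$

Let $X_k^*$ be the total in market $k$ when all variables $w$ vanish. In our examples $X_k^*<R$, and we take $\bar X_k=X_k^*+\frac12$. As functions of $\xi=X_k-X_k^*$, every market has the price and slope

$$p(\xi)=P_0-\frac R{R+1}\Big(1+\frac\xi R\Big)^{R+1},\qquad b(\xi)=\Big(1+\frac\xi R\Big)^R,$$

where $P_0$ is any constant. Conditions (A1)–(A3) hold with $\kappa=3H$.

Let $\xi_{\rm h}$ and $\xi_{\rm a}$ be the deviations in a firm's home and away markets. The derivative of its loss in its own variable is

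$$F_i=H-d-2+(d-2)w+p(\xi_{\rm h})-b(\xi_{\rm h})(H-d-1-w)-p(\xi_{\rm a})+b(\xi_{\rm a})(1+w). \tag{11}$$

It vanishes at the origin, where its linear part is

$$dw-(H-d)\xi_{\rm h}+2\xi_{\rm a}. \tag{12}$$

Call a method *decentralized* if each firm and market initially knows only its own data, and information crosses at most one market per round. Algorithm 1 is decentralized.

**Proposition 1.** *For each $H\ge100$ and $n\ge1$ there are two networks with $\Delta=2$ and $\kappa=3H$ such that every deterministic decentralized method using fewer than $n$ rounds has error at least $\frac1{24}(1+\frac5{H-3})^{-n}$ on one of them.*

**Proof.** For $1\le k\le n$, let firm $k$ have stiffness $2$, home $k$, away $k+1$ and variable $z_k$. Firm $0$ sells a fixed amount $1+z_0$ in market $1$. With $z_{n+1}=0$, we have $\xi_k=z_{k-1}-z_k$. The first network has $z_0=0$ and equilibrium $z=0$.

Suppose that $0\le\xi_{k+1}\le z_k\le\frac1{12}$. At $\xi_k=0$, expression (11) lies in $[0,5z_k]$. For $\xi_k\ge0$, its derivative in $\xi_k$ is at most $-(H-3)$. So it vanishes at some $\xi_k\in[0,5z_k/(H-3)]$.

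Start from $z_n=\frac1{12}(1+\frac5{H-3})^{-n}$ and define $z_{k-1}=z_k+\xi_k$ backwards. This gives the equilibrium of a second network, with $z_0\le\frac1{12}$. The two networks differ only in the data of firm $0$, so firm $n$ gives the same answer in both. □

We next arrange the blocks in a *ring* with markets $k\in\mathbb Z/L\mathbb Z$. Edge $k$ carries three firms:

- one of stiffness $2$, with home $k$, away $k+1$ and variable $z_k$;
- two of stiffness $D_k$, with home $k+1$, away $k$ and variables $y_k^1,y_k^2$.

Each market then has six firms. We use these variables as coordinates, so that $C=[-\frac1{12},\frac1{12}]^{3L}$ and $u^*=0$. Euclidean distances between sales profiles are $\sqrt2$ times those in these coordinates, which only rescales step sizes.

Let $M=F'(0)$. By (12), $M$ couples only equal or adjacent edges, and all its diagonal entries equal $h=H+2$.

Where $D_k=D$ is constant, consider waves $z_k=z\omega^k$ and $y_k^1=y_k^2=y\omega^k$ with $|\omega|=1$. Then $\xi_k=\xi\omega^k$, where $\xi=(1-\omega^{-1})(2y-z)$. On these waves $M$ acts by the matrix

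$$M_{D,\omega}:\ (z,y)\mapsto\big(2z-(H-2-2\omega)\xi,\ \ Dy-((H-D)\omega-2)\xi\big).$$

For $\omega\ne1$, dividing its characteristic polynomial by $H(1-\omega^{-1})$ gives the eigenvalue equation

$$D-\nu-2\omega(2-\nu)+\frac EH=0, \tag{13}$$

where

$$E=\frac{(2-\nu)(D-\nu)}{1-\omega^{-1}}+2(D\omega+2)(2-\nu)-2(1+\omega)(D-\nu).$$

**Theorem 2.** *There are a Cournot network with 8 markets, 24 firms and polynomial prices and costs, a nonempty open set $U\subset C$, and numbers $\bar\lambda,\varepsilon_0>0$ with the following property. Start (2) or (3) at $u_0\in U$, taking $u_{-1}=v_0=u_0$ in (3). For every choice of $\lambda_n,\mu_n\in(0,\bar\lambda]$ and $\wp_n\in[0,\frac12]$, adaptive or not,*

$$\|u_n-u^*\|\ge\varepsilon_0\quad\text{for all } n.$$

**Proof.** Take the ring with $L=8$ and $D_k=D$. Add $\sigma z_k^4/4$, with $\sigma\ge0$, to the cost of each firm of stiffness $2$. This changes neither $M$ nor the second derivatives of $F$ at $0$.

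*The spectrum.* Vectors with $z=0$ and $y^1=-y^2$ have eigenvalue $D$. The remaining eigenvalues are those of $M_{D,\omega}$ with $\omega=e^{\mathrm i\phi}$ and $\omega^8=1$. For $\omega=1$ they are $2$ and $D$.

Let $\omega\ne1$ and $H\to\infty$. By (13) and the implicit function theorem, one eigenvalue converges, together with its derivative in $D$, to

$$\frac{D-4\omega}{1-2\omega}=\frac{D+8-(2D+4)\cos\phi+\mathrm i(2D-4)\sin\phi}{|1-2\omega|^2}. \tag{14}$$

The trace shows that the other has real part $3H(1-\cos\phi)+O(1)>0$.

The real part of (14) is positive when $\cos\phi\le0$. For $\phi=\pm\pi/4$, it decreases through zero at $D=4+6\sqrt2$, where the imaginary part is nonzero. Hence, for large $H$, the family $\dot w=-F(w)$ satisfies the spectral assumptions of Lemma 4 at some $D_*$ near $4+6\sqrt2$.

*The periodic orbit.* Let $\Pi$ be the projection onto the $z$-coordinates. These coordinates of the critical eigenvector $\psi$ have a common modulus $|z|$. The quartic costs therefore contribute

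$$-6\sigma|z|^2\operatorname{Re}(\psi^*\Pi\psi)$$

to the expression in Lemma 4.

The number $\psi^*\Pi\psi$ is the derivative at $t=0$ of the critical eigenvalue of $M+t\Pi$. This perturbation replaces $2-\nu$ by $2+t-\nu$ in (13) and in $E$. As $H\to\infty$, the derivative tends to $-2\omega/(1-2\omega)$, whose real part is $(4-2\cos\phi)/|1-2\omega|^2>0$. In particular $z\ne0$.

Fix $H$ large, then $\sigma$ large, and then $D$ slightly above $D_*$. Lemma 4 gives an asymptotically stable periodic orbit in $\operatorname{int}C\setminus\{0\}$.

By the converse Lyapunov theorem [20], there is a smooth $V\ge0$ near the orbit that vanishes exactly on it and satisfies $\langle\nabla V,F\rangle>0$ off it. Choose $\gamma>0$ so that $\{V\le2\gamma\}$ is a compact subset of $\operatorname{int}C\setminus\{0\}$. Put $U=\{V<\gamma\}$.

*The iterations.* For (2), set $\wp_n=0$ and $\rho_n=u_n$. Let $B$ bound $\|\nabla_2f\|$ on $C\times C$. Then $\|\operatorname{prox}_\lambda(a,a')-P_Ca'\|\le\lambda B$ for $a\in C$. Induction gives $\|u_{n+1}-u_n\|\le2\bar\lambda B$, and hence $\|v_n-u_n\|=O(\bar\lambda)$.

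As in [21], define along the realized sequence

$$t_n=\sum_{j\ge n}\prod_{l=n}^j\wp_l\in[0,1],\qquad\tilde u_n=u_n+t_n(u_n-u_{n-1}).$$

Since $t_n=\wp_n(1+t_{n+1})$, we have $\tilde u_{n+1}-\tilde u_n=(1+t_{n+1})(u_{n+1}-\rho_n)$.

Suppose that $V(\tilde u_n)\le\gamma$ and $\bar\lambda$ is small. Then $u_{n+1}$ is interior to $C$, and its optimality condition gives

$$\tilde u_{n+1}-\tilde u_n=-(1+t_{n+1})\mu_n\big(F(\tilde u_n)+O(\bar\lambda)\big).$$

On $\{\gamma/2\le V\le\gamma\}$, the function $\langle\nabla V,F\rangle$ has a positive minimum, so this step decreases $V$. From $\{V\le\gamma/2\}$, the step is too short to leave $\{V\le\gamma\}$. Thus $V(\tilde u_n)\le\gamma$ for all $n$. Since $\|u_n-\tilde u_n\|\le2\bar\lambda B$, the theorem follows. □

Large steps, anchoring or longer memory might still be expected to help. The next definition allows all of them.

**Definition 1.** Let $\Lambda\ge1$. A *$\Lambda$-combination* is an affine combination whose coefficients have absolute sum at most $\Lambda$. A sequence $w_0,w_1,\dots$ is *extragradient-like with bound $\Lambda$* if, for each $t$, there are $\Lambda$-combinations $a,a'$ of $w_0,\dots,w_t$ such that $w_{t+1}$ is one of

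$$\operatorname{prox}_\lambda(a,a')\quad(0\le\lambda\le\infty),\qquad P_C(a'-\lambda F(a))\ \text{ or }\ a'-\lambda F(a)\quad(|\lambda|\le\Lambda).$$

Here $\lambda=\infty$ means simultaneous best response. The coefficients and steps may be chosen in any way, even with knowledge of the solution.

Schemes (2) and (3), with equal initial points and $0\le\wp_n\le\frac12$, have bound $\Lambda=2$ for all step sizes.

**Lemma 6.** *There is an absolute constant $K_0$ such that, if $0<\delta\le\frac12$ and $H\ge K_0\delta^{-2}$, then every $\nu\in\Sigma_\delta$ is an eigenvalue of $M_{D,\omega}$ for some $D\in[2,60]$ and $|\omega|=1$.*

**Proof.** The circle $\omega\mapsto\nu+2\omega(2-\nu)$ has centre $\nu$ and radius between $|\nu|+4$ and $36$. Let $D_0=\nu+2\omega_0(2-\nu)$ be its rightmost real point. Then $4\le D_0\le52$ and $D_0-\operatorname{Re}\nu\ge4$. Moreover,

$$2(\omega_0-1)(2-\nu)=\nu-(4-D_0).$$

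The right side has modulus at least $\operatorname{dist}(\nu,(-\infty,0])\ge8\sin\delta\ge7\delta$. Hence $|1-\omega_0|\ge\delta/6$.

For $|t|\le\delta/12$, put $\omega=\omega_0e^{\mathrm it}$, so that $|1-\omega|\ge\delta/12$. The expression $E$ is affine in $D$, with coefficients $O(1/\delta)$. For large $K_0$, equation (13) therefore has a continuous complex solution

$$D(t)=\nu+e^{\mathrm it}(D_0-\nu)+O(\delta/K_0).$$

The main term has imaginary part $(1-\cos t)\operatorname{Im}\nu+(D_0-\operatorname{Re}\nu)\sin t$. This has the sign of $t$ and modulus at least $3|t|$. So, for large $K_0$, $\operatorname{Im}D(t)$ has opposite signs at $t=\pm\delta/12$ and vanishes in between. At that point $|D(t)-D_0|\le\frac{36}{24}+O(1/K_0)\le2$. □

**Theorem 3.** *There are absolute constants $c,\kappa_0>0$ such that, for every $\kappa\ge\kappa_0$, there is a ring satisfying (A1)–(A3), with $\Delta=6$, quadratic costs and $e^{O(\sqrt\kappa)}$ markets, that has the following properties.*

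*(i) For every $\Lambda$ there are points $w_0\ne u^*$, arbitrarily close to $u^*$, such that for every extragradient-like sequence with bound $\Lambda$ starting at $w_0$, every $\Lambda$-combination $w$ of its first $e^{c\sqrt\kappa}$ terms satisfies*

$$\|w-u^*\|>\tfrac12\|w_0-u^*\|.$$

*(ii) For every $w_0\in C$, Algorithm 1 started at the totals of $w_0$ reaches Euclidean error at most $\frac12\|w_0-u^*\|$ in $O(\kappa^{3/2})$ iterations.*

**Proof.** *The network.* Put $H=\lfloor\kappa/3\rfloor$, $\delta=\sqrt{K_0/H}$ and $N=\lfloor e^{1/(4\delta)}/60\rfloor$. For large $\kappa$ we have $\delta\le\frac12$ and $e^{c\sqrt\kappa}\le N\le e^{O(\sqrt\kappa)}$.

Take $\nu_j,\pi_j$ from Lemma 3. Lemma 6 gives a stiffness $D^{(j)}$ and a wave $\psi_j$ with eigenvalue $\nu_j$. Normalize the wave so that its three coordinates on each edge form a unit vector.

Build the ring from $2(N+1)$ blocks of $10N$ consecutive edges, with two blocks for each $j$. On both blocks put $D_k=D^{(j)}$. Define a real vector $e$ to be $\sqrt{\pi_j}\operatorname{Re}\psi_j$ on the first block and $\sqrt{\pi_j}\operatorname{Im}\psi_j$ on the second, numbering the edges of both blocks from $1$ to $10N$. Then $\|e\|^2=10N$.

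Let $q\in\mathcal Q_N$. The matrix $M$ couples only equal or adjacent edges. So on the middle $8N$ edges of these two blocks, $q(M)e$ equals the real and the imaginary part of $\sqrt{\pi_j}\,q(\nu_j)\psi_j$, respectively. Hence

$$\|q(M)e\|^2\ge8N\sum_j\pi_j|q(\nu_j)|^2\ge0.64\,\|e\|^2. \tag{15}$$

(i) For $a,a'$ near $0$, put $\alpha=\lambda h/(1+\lambda h)\in[0,1]$. The stationarity equation for coordinate $i$ of $\operatorname{prox}_\lambda(a,a')$ is

$$(1-\alpha)(y-a_i')+\frac\alpha hF_i(y,a_{-i})=0.$$

All diagonal entries of $M$ equal $h$, so

$$F_i(y,a_{-i})=h(y-a_i)+(Ma)_i+O(\|a\|^2+y^2).$$

Near $0$, the left side of the stationarity equation has derivative in $y$ between $\frac12$ and $2$, for every $\alpha$. Thus it has a root near $0$. By strict convexity this root is the minimizer. Uniformly in $\lambda$, we obtain

$$\operatorname{prox}_\lambda(a,a')=(1-\alpha)a'+\alpha(I-M/h)a+O(\|a\|^2+\|a'\|^2).$$

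Near $0$, the other two operations in Definition 1 equal $a'-\lambda Ma+O(\|a\|^2)$.

Take $w_0=se$ with $s>0$ small. By induction on $t\le N$,

$$w_t=s\,q_t(M)e+O(s^2)\quad\text{for some } q_t\in\mathcal Q_t.$$

The coefficients of $q_t$ and the implied constant are bounded in terms of the network, $N$ and $\Lambda$ only. The same holds for every $\Lambda$-combination $w$ of these points. By (15), $\|w\|\ge0.8\,s\|e\|-O(s^2)$. This exceeds $\frac12\|w_0\|$ for all small $s$, simultaneously for all admissible choices.

(ii) All feasible totals, and hence all announced totals, lie within $\frac12$ of $X_k^*$. So Theorem 1(ii) applies with $\vartheta=2$.

Apply Lemma 5 to $X^*$ and $X^0$, measuring $\ell^1$ norms in the sales coordinates. It gives

$$\|u^0-u^*\|_1\le2\|\hat u-u^*\|_1=O(H)\|X^0-X^*\|_1.$$

Therefore $g_0=O(H\sqrt L)\|w_0-u^*\|$. By (8), $O(H\log(HL))$ iterations suffice. Since $L=20N(N+1)$, this is $O(\kappa^{3/2})$. □

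**Remark 2.** In Theorem 2, $M$ has an eigenvalue with negative real part. Hence $\langle F(w),w-u^*\rangle<0$ at some points near $u^*$, and at these points $f(w,u^*)>0$ by convexity. So both pseudomonotonicity and the Minty condition fail, although the equilibrium is unique and the data are polynomial.

## 4. Applications

For polynomial prices, (A3) holds automatically, with a constant that does not depend on the coefficients.

**Corollary 1.** *Assume (A1) and (A2), and let all prices be polynomials of degree at most $r$. Put $\Theta=1+\Delta+(r-1)^2$. From the default start, Algorithm 1 satisfies $\|u^n-u^*\|_1\le\varepsilon$ whenever*

$$n\ge\Theta\log\frac{2\Theta\|\bar X\|_1}{\varepsilon}.$$

**Proof.** Markov's inequality states that a polynomial $Q$ of degree at most $j$ satisfies $|Q'|\le(2j^2/s)\max_{[0,s]}|Q|$ on $[0,s]$. By (A1), $0\le b_k\le b_k(s)$ on that interval. Taking $Q=b_k-b_k(s)/2$ gives $sb_k'(s)\le(r-1)^2b_k(s)$. Now apply Theorem 1 with $\kappa=(r-1)^2$. □

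In an *atomic splittable game on parallel links*, each player divides a fixed demand among the links available to that player. The player pays $\sum_ku_{ik}\tau_k(S_k(u))$, where $\tau_k$ is the latency of link $k$.

**Corollary 2.** *Suppose that each $\tau_k$ is convex, strictly increasing and continuously differentiable on an interval $[0,\bar X_k]$ containing its feasible loads. Then Algorithm 1 with $p_k=-\tau_k$ converges to the equilibrium from the default start. If the latencies are polynomials of degree at most $r$, the bound of Corollary 1 holds.*

**Proof.** Each strategy set is a simplex, whose indicator function satisfies (A2). Theorem 1 does not require prices to be positive. □

## 5. Illustration

**Example 1.** The electricity model in [3, Example 1] has one market with price $378.4-2X$. Three firms own six units with convex costs and total capacity $335$. Let $\Gamma_i$ be the least cost at which firm $i$ can produce a given total. Then $\kappa=0$ and $\Delta=3$, and (6) reduces to

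$$X^{n+1}=X^n+\tfrac14(T^n-X^n).$$

From the default start, the $\ell^1$ error in the firms' outputs is at most $2680\,(3/4)^n$. It is below $10^{-5}$ after 68 iterations. This figure is a guarantee from Theorem 1, not the result of a numerical experiment.

## 6. Conclusions

Cournot networks with concave prices can be solved without pseudomonotonicity. Under (A1)–(A3), a decentralized self-adaptive method converges linearly, with a rate of optimal order in $\kappa$. Extragradient-like methods with small steps can be trapped near a periodic orbit. With bounded coefficients, they can be exponentially slow near the equilibrium however their parameters are adapted.

The upper bounds count exact convex subproblems and scalar equations, not bit operations. The starting points in Theorem 3 depend on $\Lambda$, and Definition 1 does not cover a different step size for each firm. The negative results use several markets, so they leave open the global behaviour of (3) in a single market with multi-unit firms and a general concave price.

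## References

1. Blum, E.; Oettli, W. From optimization and variational inequalities to equilibrium problems. *Math. Stud.* **1994**, *63*, 123–145.
2. Tran, D.Q.; Muu, L.D.; Nguyen, V.H. Extragradient algorithms extended to equilibrium problems. *Optimization* **2008**, *57*, 749–776.
3. Kumam, W.; Muangchoo, K. Inertial iterative self-adaptive step size extragradient-like method for solving equilibrium problems in real Hilbert space with applications. *Axioms* **2020**, *9*, 127.
4. Lyashko, S.I.; Semenov, V.V. A new two-step proximal algorithm of solving the problem of equilibrium programming. In *Optimization and Its Applications in Control and Data Sciences*; Springer, 2016; pp. 315–325.
5. Abolhassani, M.; Bateni, M.; Hajiaghayi, M.; Mahini, H.; Sawant, A. Network Cournot competition. In *Web and Internet Economics (WINE)*; Springer, 2014.
6. Harks, T.; Timmermans, V. Equilibrium computation in resource allocation games. *Math. Program.* **2022**, *194*, 1–34.
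7. Bhaskar, U.; Lolakapuri, P.R. Equilibrium computation in atomic splittable routing games. In *European Symposium on Algorithms (ESA)*, 2018.
8. Shi, Y.; Zhang, B. No-regret learning in Cournot games. arXiv:1906.06612, 2019.
9. Anagnostides, I.; Farina, G.; Sandholm, T.; Zhang, B.H. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432, 2025.
10. Murphy, F.H.; Sherali, H.D.; Soyster, A.L. A mathematical programming approach for determining oligopolistic market equilibrium. *Math. Program.* **1982**, *24*, 92–106.
11. Arrow, K.J.; Block, H.D.; Hurwicz, L. On the stability of the competitive equilibrium, II. *Econometrica* **1959**, *27*, 82–109.
12. Orda, A.; Rom, R.; Shimkin, N. Competitive routing in multiuser communication networks. *IEEE/ACM Trans. Netw.* **1993**, *1*, 510–521.
13. Corchón, L.C.; Mas-Colell, A. On the stability of best reply and gradient systems with applications to imperfectly competitive models. *Econ. Lett.* **1996**, *51*, 59–65.
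14. Hsieh, Y.-P.; Mertikopoulos, P.; Cevher, V. The limits of min-max optimization algorithms: Convergence to spurious non-critical sets. In *International Conference on Machine Learning*, 2021.
15. Nemirovsky, A.S. Information-based complexity of linear operator equations. *J. Complex.* **1992**, *8*, 153–175.
16. Driscoll, T.A.; Toh, K.-C.; Trefethen, L.N. From potential theory to matrix iterations in six steps. *SIAM Rev.* **1998**, *40*, 547–578.
17. Murota, K. *Discrete Convex Analysis*; SIAM, 2003.
18. Rockafellar, R.T. *Convex Analysis*; Princeton University Press, 1970.
19. Kuznetsov, Y.A. *Elements of Applied Bifurcation Theory*, 3rd ed.; Springer, 2004.
20. Wilson, F.W. Smoothing derivatives of functions and applications. *Trans. Am. Math. Soc.* **1969**, *139*, 413–428.
21. Attouch, H.; Cabot, A. Convergence rates of inertial forward-backward algorithms. *SIAM J. Optim.* **2018**, *28*, 849–874.
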